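# The Forest-Weighted Perceptron: A Quadratic Speedup from Label Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We present the *Forest-Weighted Perceptron (FWP)*, a training algorithm for structured linear models that are decoded by dynamic programming. On data with radius $R$ and margin $\delta$, the Collins Structured Perceptron can require $(R/\delta)^2$ passes. We prove that FWP requires only $R/\delta$ passes, up to polylogarithmic factors, and needs no tuning. Earlier accelerated methods lose a factor polynomial in the sentence length. The same analysis gives an accelerated rate for structured SVMs. We also show that both exponents are optimal, unless parallelism can speed up every Boolean circuit polynomially. Under this hypothesis, no parallel algorithm with quasi-polynomial work improves the exponent 1 for dynamic programs, or the exponent 2 for general models with fast exact inference.

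## 1 Introduction

The Collins Structured Perceptron (CSP; Collins, 2002) is a standard way to train taggers and parsers. It separates a training set of radius $R$ and margin $\delta$ after at most $\kappa^2$ updates, where $\kappa=R/\delta$. This bound does not depend on the number of labels, which is usually exponential in the sentence length.

CSP treats a predicted label as an indivisible object. Dror and Reichart (2016) proposed updating with a weighted sum of violations built from the label's parts. Their bound is never worse than $\kappa^2$, but it can equal $\kappa^2$, and they left open how to choose the weights jointly with inference. This raises a basic question: how much can the internal structure of the labels speed up training?

Consider, for intuition, a sentence with two regions. In the first, $m$ binary decisions each move the feature vector by $1/m$ in the same direction. In the second, $m^2$ decisions each move it by $1/m$ in orthogonal directions. The regions contribute equally to the radius. Yet a unit change in the parameters can shift the score of every decision in the first region by $1/m$, while a typical score in the second shifts by at most about $1/m^2$. A softmax over complete labels applies one temperature to both regions.

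In this work we give each decision of the dynamic program its own temperature, determined by how much its score has fluctuated. The resulting algorithm, FWP, is described in Section 3. It selects the violation weights during inference.

In Section 4.1 we prove that FWP separates the data in $\tilde O(\kappa)$ passes. Here $\tilde O$ hides factors polylogarithmic in $\kappa$ and the input size. The result covers every dynamic program with derivations of polynomial size, including those for tagging, lattices, constituency parsing and projective dependency parsing. To our knowledge, no bound $\tilde O(\kappa^{\alpha})$ with $\alpha<2$ was known for this class.

In Section 4.3 we give two matching conditional lower bounds on parallel training time. The first shows that the exponent 1 is optimal for dynamic programs. The second shows that fast exact inference alone does not suffice to improve on the exponent 2, even for a learner that sees the complete description of the model.

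## 2 The Collins Structured Perceptron and Its Accelerations

A training set $D=\{(x^i,y^i)\}_{i=1}^n$ comes with finite label sets $\mathcal Y(x)$ and a feature map $\phi(x,y)\in\mathbb R^d$. A *competitor* for example $i$ is a label $z\in\mathcal Y(x^i)\setminus\{y^i\}$. Write $\Delta\phi(x,y,z)=\phi(x,y)-\phi(x,z)$.

A *separator* is a vector $\mathbf w$ with $\mathbf w\cdot\Delta\phi>0$ for all examples and competitors. The data have *radius* $R$ if all these vectors $\Delta\phi$ have Euclidean norm at most $R$. They have *margin* $\delta>0$ if some unit vector $\mathbf u$ satisfies $\mathbf u\cdot\Delta\phi\ge\delta$ for all of them.

CSP adds $\Delta\phi(x,y,z)$ to $\mathbf w$ whenever the best competitor $z$ scores at least as high as $y$. Huang et al. (2012) showed that any such *violation* can replace the best one. The Structured Weighted Violations Perceptron (SWVP) of Dror and Reichart (2016) adds a convex combination $\sum_z\gamma(z)\Delta\phi(x,y,z)$ over labels that mix the gold and predicted labels.

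Both CSP and SWVP can need $\kappa^2$ passes. Take one example whose labels have length one and whose $k$ competitors have orthonormal vectors $\Delta\phi$. Then $\kappa^2=k$. Each update adds one of these vectors, and a separator needs all of them.

Accelerated perceptrons need $O(\kappa\sqrt{\log N})$ passes for $N$ constraints (Soheili and Peña, 2012; Wang et al., 2023; see also Ji et al., 2021). When the constraints are listed explicitly, parallel time $\tilde O(\kappa^{2/3})$ is possible (Karmarkar et al., 2026). In structured prediction, however, $\log N$ grows with the sentence length. Existing accelerated structured methods pay for this through $\log|\mathcal Y|$ (Zhang et al., 2011) or through a diameter and an operator norm that depend on the representation (Taskar et al., 2006). Our goal is to accelerate using the radius and margin of Collins's theorem.

## 3 The Forest-Weighted Perceptron (FWP)

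### 3.1 Basic Concepts

**Forests.** We describe a dynamic program by its packed forest.

**Definition 1.** A *forest* is a rooted directed acyclic graph. Each leaf carries a pair $(\mathbf a,c)\in\mathbb R^d\times\mathbb R$. Every other node has two children $l,r$ and is an OR node or an AND node. Each node $v$ generates a set $\mathcal A_v$:

- A leaf generates its own pair.
- An OR node generates $\mathcal A_l\cup\mathcal A_r$.
- An AND node generates $\{p+p':p\in\mathcal A_l,\ p'\in\mathcal A_r\}$.

The forest *represents* $D$ if its root generates exactly the pairs $(\Delta\phi(x^i,y^i,z),0)$, over all examples and competitors.

The scalar $c$ will carry the loss in the non-separable case. A *derivation* from $v$ is a tree obtained by starting at $v$ and following both children of each AND node and one child of each OR node. The elements of $\mathcal A_v$ are the sums of the leaves of these trees.

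**Height.** The *depth* of a forest is the length of its longest path. Its *height* $h$ is the largest number of OR nodes on a path. The usual dynamic programs can be arranged to have polylogarithmic depth (proof in Appendix A).

**Observation 1.**

(a) First-order tagging data with at most $L$ words per sentence and $K$ tags, possibly with forbidden transitions, are represented by a forest of size $O(nLK^3)$ and height at most
$$\lceil\log_2 n\rceil+\lceil\log_2(L+1)\rceil\,\lceil\log_2 2K\rceil .$$

(b) Suppose each example's labels and feature vectors are given by the derivations of a forest of size at most $S$. Suppose each derivation has at most $\ell\ge2$ leaves, and the gold label has exactly one derivation. Then $D$ is represented by a forest of size $n\cdot\mathrm{poly}(S,\ell)$ and depth $O(\log n+\log\ell\cdot\log(S\ell))$.

**Weighted Violations.** Give each OR node a weight $\gamma_v\in[0,1]$. These weights define a mean pair $(\mathbf a_v,c_v)$ at every node. At a leaf it is the leaf's pair. At an AND node it is the sum of the children's means. At an OR node it is
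$$(\mathbf a_v,c_v)=\gamma_v(\mathbf a_l,c_l)+(1-\gamma_v)(\mathbf a_r,c_r).$$
The mean always lies in the convex hull of $\mathcal A_v$. In particular, if the forest represents $D$, then $\mathbf a_{\rm root}$ is a convex combination of the vectors $\Delta\phi$. The *violation score* of $v$ is
$$s_v(\mathbf w)=c_v-\mathbf w\cdot\mathbf a_v .$$

### 3.2 Algorithm

Each OR node stores two numbers. The first, $G_v$, is the accumulated score difference between its children. The second, $\sigma_v$, measures the errors made in predicting that difference and acts as the node's temperature.

Below, $\operatorname{clip}$ truncates to $[-1,1]$. We interpret $\operatorname{clip}(y/0)$ as $\operatorname{sign}(y)$, with $\operatorname{sign}(0)=0$.

> **Algorithm 1: The Forest-Weighted Perceptron**
>
> **Input:** a forest, a number of rounds $T$, and $\lambda>0$. For separation, take $\lambda=1$.
>
> **Initialize:** $\mathbf w_0=0$, and $G_v=\sigma_v=0$ at every OR node.
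>
> **For** $t=1,\dots,T$:
>
> 1. Visit the OR nodes from the leaves upward. Using the weights already chosen in this round, set
> $$\hat g_v=t\big(s_l(\mathbf w_{t-1})-s_r(\mathbf w_{t-1})\big),\qquad \gamma_v=\tfrac12+\tfrac12\operatorname{clip}\Big(\frac{G_v+\hat g_v}{\sigma_v}\Big).$$
> 2. Update
> $$\mathbf w_t=\frac{t-1}{t+1}\,\mathbf w_{t-1}+\frac{2}{\lambda(t+1)}\,\mathbf a_{\rm root}.$$
> 3. Keeping the same weights, at every OR node set
> $$g_v=t\big(s_l(\mathbf w_t)-s_r(\mathbf w_t)\big),\qquad G_v\leftarrow G_v+g_v,\qquad \sigma_v\leftarrow\sqrt{\sigma_v^2+(g_v-\hat g_v)^2}.$$
>
> **Output:** $\bar{\mathbf w}=\frac{2}{T(T+1)}\sum_{t=1}^T t\,\mathbf w_t$.

Like SWVP, the algorithm updates with a convex combination of feature differences. Its combination ranges over all examples and competitors, and need not itself be a violation.

Three ingredients come from earlier work. The outer loop follows the two-player view of accelerated perceptrons (Wang et al., 2023). Placing a learner at each decision is the idea of counterfactual regret minimization (Zinkevich et al., 2007), here in its compositional and predictive forms (Farina et al., 2019, 2021). The local rule is adaptive optimistic online learning (Rakhlin and Sridharan, 2013; Mohri and Yang, 2016). The new step is to bound the sum of the local errors by the global radius, with no dependence on the number of decisions.

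## 4 Theory

We first state the guarantee for a single decision. It is a standard type of regret bound (proof in Appendix A).

**Observation 2.** For arbitrary real sequences $g_t,\hat g_t$, put
$$G_t=\sum_{j\le t}g_j,\qquad \sigma_t=\Big(\sum_{j\le t}(g_j-\hat g_j)^2\Big)^{1/2},\qquad \eta_t=\operatorname{clip}\Big(\frac{G_{t-1}+\hat g_t}{\sigma_{t-1}}\Big).$$
Then $|G_T|-\sum_{t\le T}\eta_tg_t\le4\sigma_T$.

The next inequality lets us add these guarantees over arbitrarily many decisions. Its proof adapts the randomization argument behind Nikishin's factorization theorem (Nikishin, 1970; Pisier, 1986). Throughout, let $\Lambda=1+\ln(2T)$.

**Lemma 1.** Let $N_1,\dots,N_m$ be seminorms on $\mathbb R^d$ such that $\sum_jN_j(\mathbf d)\le\rho\|\mathbf d\|$ for every $\mathbf d$. Then, for all $\mathbf d_1,\dots,\mathbf d_T$,
$$\sum_{j=1}^m\Big(\sum_{t=1}^TN_j(\mathbf d_t)^2\Big)^{1/2}\le3\rho\sqrt\Lambda\,\Big(\sum_{t=1}^T\|\mathbf d_t\|^2\Big)^{1/2}.$$

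*Proof.* Take uniform signs $\varepsilon_t$ and uniform variables $U_t\in(0,1]$, all independent. Define
$$\xi_t=\sqrt{\min\{1/U_t,\,2T\}},\qquad X=\sum_t\varepsilon_t\xi_t\mathbf d_t .$$
Since $\mathbb E\xi_t^2=\Lambda$, we have $\mathbb E\|X\|\le(\Lambda\sum_t\|\mathbf d_t\|^2)^{1/2}$.

We claim that every seminorm $N$ satisfies
$$\mathbb E\,N(X)\ge\tfrac13\Big(\sum_tN(\mathbf d_t)^2\Big)^{1/2}.\tag{1}$$
Let $b_t=N(\mathbf d_t)$. If all $b_t$ vanish, the claim is trivial. Otherwise rescale $N$ so that $\sum_tb_t^2=1$.

Condition on all the $\xi$'s. For each $t$, Jensen's inequality over the signs other than $\varepsilon_t$ gives $\mathbb E_\varepsilon N(X)\ge\xi_tb_t$. Hence $\mathbb E N(X)\ge\mathbb E\max_t\xi_tb_t$.

The indices with $b_t^2\ge1/(2T)$ contribute at least $1/2$ to $\sum_tb_t^2$. For each of them, $\Pr[\xi_tb_t\ge1]=b_t^2$. By independence,
$$\Pr\big[\max_t\xi_tb_t\ge1\big]\ge1-e^{-1/2}>\tfrac13 .$$
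This proves (1). Sum (1) over $N_1,\dots,N_m$ and use $\sum_jN_j(X)\le\rho\|X\|$. ∎

### 4.1 Convergence

We treat separable and non-separable data together, through the objective
$$F(\mathbf w)=\max_{(\mathbf a,c)\in\mathcal A_{\rm root}}(c-\mathbf w\cdot\mathbf a)+\frac\lambda2\|\mathbf w\|^2 .$$

**Theorem 1.** Suppose the forest has height at most $h$, where $h\ge1$, and $\|\mathbf a\|\le R$ for every $(\mathbf a,c)\in\mathcal A_{\rm root}$. Then FWP returns a vector satisfying
$$F(\bar{\mathbf w})-\min F\le\frac{577\,h^2\Lambda R^2}{\lambda T^2}.\tag{2}$$
Suppose, in addition, that the forest represents a training set of margin $\delta$ and that $\lambda=1$. Then $\bar{\mathbf w}$ is a separator whenever
$$T\ge34\,h\sqrt\Lambda\;R/\delta,$$
and its margin is at least $\big(\delta^2-1154\,h^2\Lambda R^2/T^2\big)^{1/2}$.

*Proof.* A superscript $t$ denotes a quantity in round $t$, and $\sigma_v$ denotes the final value at node $v$. Put
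$$Z_t=\frac{t(t+1)}2,\qquad \mathbf d_t=t(\mathbf w_t-\mathbf w_{t-1}),\qquad B=\Big(\sum_t\|\mathbf d_t\|^2\Big)^{1/2}.$$
Define the regret of node $v$ by
$$\mathrm{Reg}_v=\max_{(\mathbf a,c)\in\mathcal A_v}\sum_tt\,(c-\mathbf w_t\cdot\mathbf a)-\sum_tt\,s_v^t(\mathbf w_t).$$

*Step 1: the regret is bounded along one derivation.* A leaf has zero regret. An AND node has regret $\mathrm{Reg}_l+\mathrm{Reg}_r$.

At an OR node, write $\gamma_v^t=(1+\eta_t)/2$. Then
$$t\,(s_l^t-s_v^t)(\mathbf w_t)=\tfrac12(1-\eta_t)g_v^t,\qquad t\,(s_r^t-s_v^t)(\mathbf w_t)=\tfrac12(-1-\eta_t)g_v^t .$$
By Observation 2, each expression sums over $t$ to at most $2\sigma_v$. Therefore
$$\mathrm{Reg}_v\le\max\{\mathrm{Reg}_l,\mathrm{Reg}_r\}+2\sigma_v .$$
Following the child of larger regret at every OR node gives a derivation from the root for which
$$\mathrm{Reg}_{\rm root}\le2\sum_v\sigma_v .\tag{3}$$
The sum is over the occurrences of OR nodes in this derivation.

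*Step 2: the local errors are controlled by the radius.* Let $N_v(\mathbf d)$ be the maximum of $\mathbf d\cdot(\mathbf a-\mathbf a')$ over $(\mathbf a,c),(\mathbf a',c')\in\mathcal A_v$. This is a seminorm. At an OR node, both children's means lie in the convex hull of $\mathcal A_v$. Hence
$$|g_v^t-\hat g_v^t|=|\mathbf d_t\cdot(\mathbf a_l^t-\mathbf a_r^t)|\le N_v(\mathbf d_t),$$
and so $\sigma_v\le(\sum_tN_v(\mathbf d_t)^2)^{1/2}$.

Group the occurrences in (3) by their number of OR ancestors in the derivation. There are at most $h$ groups. Within a group $\mathcal G$, no occurrence is an ancestor of another. We can therefore replace their subtrees by arbitrary derivations, independently, and still obtain a derivation from the root.

Fix $\mathbf d$. Make all these replacements so as to maximize $\mathbf d\cdot\mathbf a$, and then make them all so as to minimize it. Both resulting root vectors have norm at most $R$. Subtracting them gives
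$$\sum_{v\in\mathcal G}N_v(\mathbf d)\le2R\|\mathbf d\|.$$
Lemma 1 yields $\sum_{v\in\mathcal G}\sigma_v\le6\sqrt\Lambda RB$. By (3),
$$\mathrm{Reg}_{\rm root}\le12h\sqrt\Lambda\,RB.\tag{4}$$

*Step 3: the parameter updates offset this regret.* Define
$$f_t(\mathbf w)=s^t_{\rm root}(\mathbf w)+\frac\lambda2\|\mathbf w\|^2,\qquad \Phi_t=\sum_{j\le t}jf_j .$$
The update rule gives $\mathbf w_t=(\lambda Z_t)^{-1}\sum_{j\le t}j\,\mathbf a^j_{\rm root}$. This is the minimizer of $\Phi_t$, so
$$\Phi_t(\mathbf w)=\Phi_t(\mathbf w_t)+\frac{\lambda Z_t}{2}\|\mathbf w-\mathbf w_t\|^2 .$$
Since $tf_t=\Phi_t-\Phi_{t-1}$, telescoping gives
$$\sum_ttf_t(\mathbf w_t)=\Phi_T(\mathbf w_T)-\sum_t\frac{\lambda Z_{t-1}}2\|\mathbf w_t-\mathbf w_{t-1}\|^2 .$$
Each $f_t$ is at most $F$, so $\Phi_T(\mathbf w_T)\le Z_T\min F$. Also $Z_{t-1}\ge t^2/4$ for $t\ge2$, and $\|\mathbf d_1\|\le R/\lambda$. Thus
$$\sum_ttf_t(\mathbf w_t)\le Z_T\min F-\frac{\lambda B^2}8+\frac{R^2}{8\lambda}.\tag{5}$$

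Convexity of the squared norm gives $Z_TF(\bar{\mathbf w})\le\mathrm{Reg}_{\rm root}+\sum_ttf_t(\mathbf w_t)$. Combining this with (4) and (5), and maximizing over $B$, we get
$$Z_T\big(F(\bar{\mathbf w})-\min F\big)\le12h\sqrt\Lambda RB-\frac{\lambda B^2}8+\frac{R^2}{8\lambda}\le\Big(288h^2\Lambda+\frac18\Big)\frac{R^2}\lambda .$$
Since $Z_T\ge T^2/2$, this proves (2).

*Step 4: separation.* If the unit vector $\mathbf u$ has margin $\delta$, then $\min F\le F(\delta\mathbf u)\le-\delta^2/2$. For the stated $T$, (2) gives $F(\bar{\mathbf w})<0$, so $\bar{\mathbf w}$ is a separator. If its margin is $\delta'$, then
$$F(\bar{\mathbf w})=-\delta'\|\bar{\mathbf w}\|+\tfrac12\|\bar{\mathbf w}\|^2\ge-\tfrac12\delta'^2 .$$
Comparing this with (2) gives the margin bound. ∎

### 4.2 Convergence Properties

**Property 1 (number of passes).** Theorem 1 gives a separator in $O(h\kappa\sqrt{\log(2h\kappa)})$ rounds. By Observation 1, this is $\tilde O(\kappa)$. The updates use neither $R$ nor $\delta$, and they do not depend on $T$. Each round reads the whole training set, so this is a bound on passes rather than on online mistakes.

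**Property 2 (cost of a pass).** Steps 1 and 3 are upward sweeps that compute scalar scores. Step 2 uses a downward sweep to compute the expected number of occurrences of each leaf, and then forms the weighted sum of the leaf vectors. Counting arithmetic operations and square roots at unit cost, a round takes time linear in $d$ and the size of the forest, including its leaf vectors. On a forest of polylogarithmic depth, a round takes polylogarithmic parallel time. Balancing can enlarge the forest: for first-order tagging it costs a factor of $O(K)$ over the Viterbi trellis.

**Property 3 (non-separable data).** Consider the structured SVM objective
$$\frac\lambda2\|\mathbf w\|^2+\frac1n\sum_i\max_{z\in\mathcal Y(x^i)}\big[\mathrm{loss}(y^i,z)-\mathbf w\cdot\Delta\phi(x^i,y^i,z)\big].$$
Suppose the loss is a sum over leaves, as Hamming loss is. Store it in the scalars $c$, scale all leaves by $1/n$, and join the examples by AND nodes. The objective is then $F$, and the radius is still at most $R$. FWP reaches error $\epsilon$ in $\tilde O(1+R/\sqrt{\lambda\epsilon})$ passes. Cutting planes have the bound $O(R^2/(\lambda\epsilon))$ (Joachims et al., 2009), and the accelerated bound of Zhang et al. (2011) has an additional factor $\sqrt{\log|\mathcal Y|}$.

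### 4.3 Lower Bounds

A learner that reads the model can do arbitrary computation within a pass. We therefore state lower bounds for *parallel time*, subject to a bound on the total number of operations, or *work*. Long and Servedio (2013) studied large-margin learning in these terms.

In this section, a *circuit* is a layered NAND circuit together with its input. It has $T$ layers of gates, each of width $2^m$ with $m\ge2$, and size $S=T2^m$. An additional layer 0 holds the input. The next two theorems are unconditional reductions, proved in Appendices B and C.

**Theorem 2.** From a circuit one can construct a forest of depth $O(\log^2S)$ that represents a separable training set with
$$\kappa=O(T\log S).$$
The construction takes work $2^{O(\log^2S)}$ and parallel time $\mathrm{polylog}\,S$. Comparing two fixed coordinates of any separator gives the circuit's output.

**Theorem 3.** There is a structured model, whose inputs are circuits, in which both the features and exact inference are computable with polynomial work in polylogarithmic parallel time. For every circuit, the model has a separable one-example training set with
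$$\kappa\le27\sqrt T .$$
The circuit's output can be recovered from any separator with polynomial work in polylogarithmic parallel time.

To obtain lower bounds, we assume that general computation cannot be sped up polynomially by parallelism.

**Sequentiality hypothesis.** There is no $\alpha<1$ for which all circuits can be evaluated with quasi-polynomial work in parallel time $T^\alpha\,\mathrm{polylog}\,S$.

This is an unproved strengthening of $\mathsf P\ne\mathsf{NC}$.

**Corollary 1.** Assume the sequentiality hypothesis and fix $\epsilon>0$. No algorithm with quasi-polynomial work always finds a separator

- in parallel time $\tilde O(\kappa^{1-\epsilon})$ for forests of polylogarithmic depth, or
- in parallel time $\tilde O(\kappa^{2-\epsilon})$ for the model of Theorem 3.

*Proof.* Composing such an algorithm with Theorem 2 or Theorem 3 would evaluate circuits in parallel time $T^{1-\epsilon}\,\mathrm{polylog}\,S$ or $T^{1-\epsilon/2}\,\mathrm{polylog}\,S$, respectively. ∎

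FWP attains the exponent 1 in the first case, and CSP attains the exponent 2 in the second. Applying the corollary to randomized or real-arithmetic algorithms requires the hypothesis in the corresponding model of computation.

## 5 Conclusions

For models decoded by dynamic programming, choosing violation weights inside the dynamic program reduces the worst-case number of training passes from $(R/\delta)^2$ to $\tilde O(R/\delta)$. Under the sequentiality hypothesis, this exponent is optimal, and fast inference alone cannot improve the exponent of Collins's bound.

The analysis requires a small forest, so it does not cover non-projective dependency trees or matchings. Extending it to those structures is a natural next step. We have not evaluated FWP experimentally.

## A Proofs of Observations 1 and 2

**Observation 1(a).** Add start and stop states to the trellis. Give each state a bit recording whether the path has left the gold path, and keep only the stop state whose bit is set. The competitors are now exactly the start-to-stop paths. Each has at most $L+1$ edges, and each layer has at most $2K$ states.

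Bisect the sequence of edges recursively. For each interval and each pair of boundary states joined by a path, create a node that generates those paths. A single edge is a leaf. A longer interval is a balanced OR, over the middle state, of the AND of its two halves. This uses $O(LK^3)$ nodes and has height at most $\lceil\log_2(L+1)\rceil\lceil\log_22K\rceil$.

Negate the leaf features and add $\phi(x^i,y^i)$ by one AND node. Finally, join the examples by a balanced OR tree. ∎

**Observation 1(b).** We first remove the gold derivation. For each occurrence $v$ in it, create a node $v'$ generating all the other derivations from $v$:

- For a leaf, $v'$ is empty.
- For an OR node whose gold child is $l$, set $v'=\mathrm{OR}(l',r)$.
- For an AND node, set $v'=\mathrm{OR}(\mathrm{AND}(l',r),\mathrm{AND}(l,r'))$.

Delete empty alternatives. The resulting forest has size $\mathrm{poly}(S,\ell)$, and its derivations still have at most $\ell$ leaves.

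We use the depth reduction of Valiant et al. (1983). A subtraction-free arithmetic circuit of size $s$ and degree at most $\ell$ has an equivalent subtraction-free circuit of fan-in two, size $\mathrm{poly}(s,\ell)$ and depth $O(\log\ell\cdot\log(s\ell))$.

Regard leaves as variables, OR as addition and AND as multiplication. The monomials determine the generated set, so the transformation preserves that set. Positive constants correspond to leaves carrying the zero pair, and zero constants to empty alternatives. Finish as in part (a). ∎

**Observation 2.** Define
$$\Psi_\sigma(y)=\max_{|\eta|\le1}\big(\eta y-\sigma\eta^2/2\big).$$
The maximum is attained at $\operatorname{clip}(y/\sigma)$. This function is 1-Lipschitz in $y$ and nonincreasing in $\sigma$. For $\sigma>0$, its derivative is $\operatorname{clip}(y/\sigma)$, which is $(1/\sigma)$-Lipschitz. Also $|y|\le\Psi_\sigma(y)+\sigma/2$.

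Fix $t$ and write $\sigma=\sigma_{t-1}$ and $e=g_t-\hat g_t$. Let $b_t=\min\{2|e|,e^2/(2\sigma)\}$, with $b_t=2|e|$ when $\sigma=0$. Then
$$\begin{aligned}
\Psi_{\sigma_t}(G_t)&\le\Psi_\sigma(G_{t-1}+\hat g_t)+\eta_te+b_t\\
&\le\Psi_\sigma(G_{t-1})+\eta_t\hat g_t+\eta_te+b_t\\
&=\Psi_{\sigma_{t-1}}(G_{t-1})+\eta_tg_t+b_t .
\end{aligned}$$
The second inequality holds because $\eta_t$ attains the maximum at $G_{t-1}+\hat g_t$.

If $e\ne0$, then $\sigma_t-\sigma\ge e^2/(2\sigma+|e|)$. Considering $|e|\le4\sigma$ and $|e|>4\sigma$ separately gives $b_t\le3(\sigma_t-\sigma)$. This also holds when $e=0$. Summing over $t$ gives
$$|G_T|\le\sum_t\eta_tg_t+3\sigma_T+\sigma_T/2 .\qquad∎$$

## B Proof of Theorem 2

We use the circuit-checking protocol of Goldwasser et al. (2015), which is related to the space-bounded protocols of Fortnow and Lund (1993). Expressing such games by linear inequalities is classical (Condon, 1989). To obtain the tight dependence on $\kappa$, we let one structured label specify the prover's message at every stage and for every random seed.

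**The protocol.** Set $H=T(2m+1)$. Let $\mathbb F$ be a prime field of size $q\in[8Hm,16Hm]$. Index the gates of each layer by $\{0,1\}^m$, with the output at index $0$ of layer $T$.

Let $X_t:\mathbb F^m\to\mathbb F$ be the multilinear extension of the values in layer $t$. Let $W_t(a,s)$ be the multilinear extension of the indicator that gate $a$ in layer $t$ has the ordered inputs $s=(s',s'')$. Then
$$X_t(a)=\sum_{s\in\{0,1\}^{2m}}W_t(a,s)\big(1-X_{t-1}(s')X_{t-1}(s'')\big).\tag{6}$$
Indeed, both sides are multilinear in $a$ and agree on $\{0,1\}^m$.

We define stages $j=0,\dots,H$. Each has a set of seeds $\Omega_j$ and a true value $V_j(r)\in\mathbb F$ for every seed $r$.

For $t=T,\dots,1$ and $k=0,\dots,2m$, stage $j=(T-t)(2m+1)+k$ has seeds $r=(a,s_1,\dots,s_k)$. Here each $s_i$ ranges over $\mathbb F$. The point $a$ ranges over $\mathbb F^m$, except that $a=0$ when $t=T$. The value $V_j(r)$ is the sum in (6) with the first $k$ coordinates of $s$ fixed by $r$. At stage $H$, set $\Omega_H=\mathbb F^m$ and $V_H=X_0$.

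Thus $\Omega_0$ has a single seed $r_0$, and $V_0(r_0)$ is the circuit's output. The function $V_H$ is computable directly from the input.

For $j<H$, $r\in\Omega_j$, $c\in\mathbb F$ and a univariate polynomial $g$, define:

- If $k<2m$, let $\operatorname{next}_j(r,c)=(r,c)$ and $\operatorname{claim}_j(r,g)=g(0)+g(1)$.
- If $k=2m$, let $\operatorname{next}_j(r,c)=(1-c)s'+cs''$ and $\operatorname{claim}_j(r,g)=W_t(a,s)(1-g(0)g(1))$.

These definitions have two properties.

1. If $r$ and $c$ are independent and uniform, then $\operatorname{next}_j(r,c)$ is uniform on $\Omega_{j+1}$.
2. The function $g^*_{j,r}(c)=V_{j+1}(\operatorname{next}_j(r,c))$ is a polynomial of degree at most $m$, and $\operatorname{claim}_j(r,g^*_{j,r})=V_j(r)$.

For the degree bound, the summand in (6) has degree at most $2\le m$ in each $s_i$, and $X_{t-1}$ has degree at most $m$ on any line.

**The training set.** Use orthonormal real vectors $\mathbf e_0$ and $\mathbf e_{j,r,v}$, for $j<H$, $r\in\Omega_j$ and $v\in\mathbb F$. With $\beta_j=\lceil\sqrt{|\Omega_j|}\rceil$, put
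$$\mathbf b_j(r,v)=\beta_j\mathbf e_{j,r,v}\quad(j<H),\qquad \mathbf b_H(r,v)=\mathbf 1[v=V_H(r)]\,\mathbf e_0 .$$

There are two examples, each with a gold label whose feature vector is zero. A competitor for the first example assigns to every position $(j,r)$ with $j<H$ a polynomial $g_{j,r}$ of degree at most $m$. Its feature vector is
$$\phi=-\tfrac14\mathbf e_0+\sum_{j<H}\mathbb E_{r\in\Omega_j}\Big[\mathbb E_{c\in\mathbb F}\,\mathbf b_{j+1}\big(\operatorname{next}_j(r,c),g_{j,r}(c)\big)-\mathbf b_j\big(r,\operatorname{claim}_j(r,g_{j,r})\big)\Big].\tag{7}$$
The second example has one competitor, with feature vector
$$\mathbf b_0(r_0,0)+\mathbf b_0(r_0,1)-\tfrac32\mathbf e_0 .\tag{8}$$

The choices in (7) are independent. They are generated by a balanced AND over positions of balanced ORs over polynomials. The whole forest has size $q^{O(m)}=2^{O(\log^2S)}$ and depth $O(m\log q)=O(\log^2S)$. Its leaves depend only on the wiring and the input. All of them can be computed with the stated work and parallel time.

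**Radius.** Fix $j<H$ and $r\in\Omega_j$. By property 1, the coefficients of the vectors $\mathbf b_j(r,\cdot)$ in (7) have total absolute value at most $2/|\Omega_j|$. Stage $j$ therefore contributes at most $4\beta_j^2/|\Omega_j|\le16$ to $\|\phi\|^2$. The coefficient of $\mathbf e_0$ lies in $[-\frac14,\frac34]$. Hence $R^2\le16H+1$, which also bounds the squared norm of (8).

**Margin.** Let
$$\mathbf u=\mathbf e_0+\sum_{j<H}\sum_{r\in\Omega_j}\beta_j^{-1}\mathbf e_{j,r,V_j(r)} .$$
Then $\|\mathbf u\|^2\le H+1$ and $\mathbf u\cdot\mathbf b_j(r,v)=\mathbf 1[v=V_j(r)]$ for all $j\le H$.

Consider the inner product of $\mathbf u$ with one bracket in (7). If the claim equals $V_j(r)$, this inner product is at most zero. Otherwise $g_{j,r}\ne g^*_{j,r}$ by property 2. These polynomials agree at no more than $m$ points, so the inner product is at most $m/q$. Therefore
$$\mathbf u\cdot\phi\le-\tfrac14+Hm/q\le-\tfrac18 .$$
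The score of (8) is $-\frac12$. It follows that
$$\kappa\le8\sqrt{(16H+1)(H+1)}=O(T\log S).$$

**Recovering the output.** Let $\mathbf w$ be any separator, let $w_0=\mathbf w\cdot\mathbf e_0$, and let $o=V_0(r_0)$. For the competitor with $g_{j,r}=g^*_{j,r}$ everywhere, (7) telescopes to $\frac34\mathbf e_0-\mathbf b_0(r_0,o)$. Hence $\mathbf w\cdot\mathbf b_0(r_0,o)>\frac34w_0$. Together with (8), this gives
$$\mathbf w\cdot\mathbf b_0(r_0,1-o)<\tfrac34w_0<\mathbf w\cdot\mathbf b_0(r_0,o).$$
The larger of these two coordinates identifies $o$. ∎

## C Proof of Theorem 3

Nemirovski (1994) proved oracle lower bounds using a maximum of linear functions with staggered offsets, which reveals hidden directions one at a time. We make such directions explicit by encoding partial computations as Reed–Solomon codewords. Inference then uses Sudan's (1997) list decoder.

**The model.** Set
$$\tau=\lceil\sqrt T\rceil,\qquad k=48T\tau,\qquad A=(6Sk^2)^2,\qquad Q=Ak^2,\qquad P=Ak^4 .$$
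Let $\mathbb F$ be a prime field of size in $[Q,2Q]$, and let $E=\{0,\dots,Q-1\}\subseteq\mathbb F$.

Number the gates from $0$ to $S-1$. For $1\le t\le T$, let $p_t\in\mathbb F[X]$ have degree less than $S$. Its coefficient of $X^i$ is the value of gate $i$ if that gate lies in the first $t$ layers, and zero otherwise. Whether a given polynomial equals $p_t$ can be tested by checking all gates in parallel.

The feature coordinates are $0$ and the triples in $I=[T]\times E\times\mathbb F$. Note that $|I|\ge P$. Define
$$\mathbf v_t=Q^{-1/2}\sum_{r\in E}\mathbf e_{t,r,p_t(r)},\qquad \theta_t=\frac{2T-t}{T\tau}.$$
The vectors $\mathbf v_t$ are orthonormal. There are three kinds of labels:

- The gold label has $\phi=0$.
- The *trace* $z_t=(t,p_t)$ has $\phi=\theta_t\mathbf e_0-\mathbf v_t$.
- A *probe* is a vector $\pi\in\{0,\pm1\}^I$ with exactly $s\in\{A,P\}$ nonzero entries. It has $\phi=\pi/\sqrt s-4\mathbf e_0$.

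All features are rational. Labels can be recognized, and their features computed, with polynomial work in polylogarithmic parallel time.

**Radius and margin.** We have $R\le\sqrt{17}$. The vector $\mathbf u=\mathbf e_0+(3/\tau)\sum_t\mathbf v_t$ has norm at most $\sqrt{10}$. It gives every trace a score of at most $-1/\tau$, and every probe a score of at most $-1$. Thus $\kappa\le\sqrt{170}\,\tau\le27\sqrt T$.

**Parallel list decoding.** Given at most $P$ points of $E\times\mathbb F$, we compute a list containing every polynomial $p$ of degree less than $S$ that passes through at least $A$ of them.

Find a nonzero polynomial $G(X,Z)$ that vanishes at all the points, with $\deg_XG<A/2$ and $\deg_ZG\le2k^4$. One exists because there are more than $P$ coefficients. A nonzero solution of a homogeneous linear system over $\mathbb F$ can be found with polynomial work in polylogarithmic parallel time (Borodin et al., 1982; Mulmuley, 1987).

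For any $p$ as above, $G(X,p(X))$ has degree less than $A/2+2k^4S\le A$ and at least $A$ roots. It is therefore zero. Let $\mu\le2k^4<|\mathbb F|$ be the multiplicity of $p$ as a root of $G$ in $Z$. Then $p$ is a simple root of $\tilde G=\partial_Z^{\mu-1}G$. The nonzero polynomial $\partial_Z\tilde G(X,p(X))$ has degree less than $|\mathbb F|$, so it is nonzero at some $r\in\mathbb F$.

Starting from $p(r)$, Newton iteration for $\tilde G$ modulo $(X-r)^S$ recovers $p$ in $\lceil\log_2S\rceil$ steps. Try all values of $\mu$, $r$ and $p(r)$ in parallel, discarding trials with a noninvertible denominator. This takes polynomial work and polylogarithmic parallel time.

**What a weight vector reveals.** Given a rational $\mathbf w$, let $M\ge0$ be the maximum of $\mathbf w\cdot\pi/\sqrt s$ over probes. Sorting the coordinates by magnitude finds $M$ and a best probe. That probe has score $M-4w_0$.

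Select $P$ coordinates in $I$ of largest magnitude. For each $t$, run the decoder on the selected points in block $t$, and test whether its list contains $p_t$. Let $t^*$ be the largest $t$ for which it does, or $0$ if there is none.

If $t>t^*$, fewer than $A$ coordinates in the support of $\mathbf v_t$ were selected. Their magnitudes sum to at most $M\sqrt A$. Every unselected coordinate has magnitude at most $M/\sqrt P$. Hence
$$|\mathbf w\cdot\mathbf v_t|\le\frac{M\sqrt A+QM/\sqrt P}{\sqrt Q}=\frac{2M}k\qquad(t>t^*).\tag{9}$$

**Exact inference.** From $p_{t^*}$, or from the input if $t^*=0$, we can compute all traces with index at most $\min\{t^*+1,T\}$. This requires evaluating at most one new layer. We claim that these traces and the best probe include a highest-scoring competitor. Let $t>t^*+1$.

If $12w_0\ge M$, then (9) shows that the score of $z_{t^*+1}$ minus that of $z_t$ is at least
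$$\frac{w_0}{T\tau}-\frac{4M}k\ge0 .$$
If $12w_0<M$, the score of $z_t$ is at most
$$\theta_tw_0+\frac{2M}k\le\frac M6+\frac M{24}\le\frac{2M}3<M-4w_0 .$$
In either case, one of our candidates scores at least as high as $z_t$. Comparing the candidates with each other and with the gold label gives exact inference.

**Recovering the output.** If $\mathbf w$ is a separator, the best probe has negative score, so $M<4w_0$. The trace $z_T$ also has negative score, so
$$\mathbf w\cdot\mathbf v_T>\frac{w_0}\tau>\frac M{4\tau}\ge\frac{2M}k .$$
By (9), $t^*=T$. The decoder therefore finds $p_T$, which contains the circuit's output. ∎
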